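# Global stochastic approximation without uniform dominance

Claude

*Autonomous unpublished manuscript*

CONTENTS

1. Background. The problem and the results
2. Structure of the process. Assumptions
3. The theorem on convergence in distribution
4. Speed of convergence
5. Autoregressive experimental designs

References

## 1. Background. The problem and the results

Suppose that a function $F$ on an abstract space $(\mathfrak X,\mathfrak B,\mu)$ is to be maximized and that its values can only be measured with error. Zieliński [22] studied the following *global stochastic approximation* (g.s.a.) process. At the current point $x$ a candidate is drawn from a distribution $Q_x$, called the *experimental design*. Both points are measured once, and the one with the larger measurement is kept.

His fundamental theorem says that this Markov chain converges in total variation, to a limit independent of the starting point, provided the design *uniformly dominates* $\mu$:
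$$\inf_x Q_x(A)>0\quad\text{whenever }\mu(A)>0 .$$

The theorem asks almost nothing of $F$ and of the errors, which the experimenter does not know, but it asks a great deal of the design. A simple design on $R^d$ that makes use of the current point is the autoregressive one,
$$Q_x=N\big(\rho x,(1-\rho^2)I\big),\qquad 0<\rho<1, \tag{1}$$
and it violates the hypothesis for every $\rho$. This leads to the problem:

(P) *How far can uniform dominance be weakened if the g.s.a. process is still to converge for every $F$ bounded from above and every continuous error distribution, and how fast is the convergence then?*

Earlier work follows three lines. The first concerns search with noisy observations. Comparison chains of this kind on discrete spaces were studied by Andradóttir [2] and by Brandt et al. [5]. Procedures which average repeated observations, and so change the process, are treated by Devroye and Krzyżak [7] and by Zhou and Spall [21].

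The second line concerns Metropolis chains, where (1) is called the preconditioned Crank–Nicolson proposal. Hairer, Stuart and Vollmer [10] obtained dimension-free convergence under Lipschitz conditions and a lower bound on acceptance probabilities; for a recent spectral approach see Kim and Rao [12]. Those chains are reversible and their invariant distribution is known beforehand. The g.s.a. process has neither property in general. Medina-Aguayo, Lee and Roberts [13] showed that noise can make a Metropolis chain transient.

The third line is the theory of positive operators which improve integrability (Hino [11], Wu [19], Miclo [14], Glück [8]). It is the closest to our method. Its conclusions are spectral gaps, whereas the chains below may converge only polynomially.

We leave the process unchanged and require that $1/Q_x(A)$, as a function of $x$, belong to $L^s$ instead of being bounded. In exchange the design must map $L^p$ into $L^q$. The results are as follows.

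1° If $1/s\le 1/p-1/q$, the process converges in total variation from every absolutely continuous initial distribution (Theorem 1). The case $s=\infty$, $p=q=1$ yields the theorem of [22].

2° If moreover $s<\infty$, the design is regular (Definition 3) and the initial density is in $L^q$, the distance to the limit is $O(n^{-\gamma})$ up to a logarithmic factor, with $\gamma=s(1-1/q)-1$ (Theorem 2). Neither the condition in 1° nor this exponent can be improved (Theorem 3).

3° With the design (1), the process converges in all finite dimensions, for all $F$ and all errors as in (P), **if and only if $\rho\le 1/2$**. The exact worst-case exponent of convergence is then
$$\gamma_\rho=\frac{1+\sqrt{1-4\rho^2}}{1-\sqrt{1-4\rho^2}} .$$
For $\rho<1/2$ every smaller exponent is attained from bounded initial densities in all dimensions, including $d=\infty$. The constant depends on $d$, $F$ and the errors only through the measure of one near-optimal set (Theorems 4–6).

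All our counterexamples use bounded $F$ and uniformly distributed errors. The case $\rho=1/2$, $d=\infty$ is not decided here.

## 2. Structure of the process. Assumptions

Throughout we assume the following.

(A1) $\mu$ is a probability measure, $F$ is real-valued and measurable, $F_0=\operatorname{ess\,sup}F$ is finite, and $F\le F_0$ everywhere. The last condition is also used, tacitly, in [22].

(A2) A measurement at $x$ equals $F(x)+Z$, where $Z$ has a continuous distribution function $G$. Both measurements at each step have new, independent errors. No moments are required.

(A3) The design $Q_x(S)$ is a Markov kernel on $(\mathfrak X,\mathfrak B)$.

Let $H$ be the distribution function of the difference of two errors. It is continuous and $H(u)+H(-u)=1$. A candidate $t$ replaces $x$ with probability $r(x,t)=H(F(t)-F(x))$. Put
$$a(x)=\int r(x,t)\,Q_x(dt),\qquad K(x,dt)=\frac{r(x,t)\,Q_x(dt)}{a(x)},$$
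with $K(x,\cdot)=\delta_x$ if $a(x)=0$. The g.s.a. process $(X_n,\ n\ge0)$ has the transition function
$$P(x,\cdot)=(1-a(x))\,\delta_x+a(x)K(x,\cdot).$$

Fix $\delta>0$ with $H(-\delta)\ge 1/4$ and let $C=\{F\ge F_0-\delta\}$. Then $\mu(C)>0$. Moreover $r(x,t)\ge1/4$ if $t\in C$, and $r(x,t)\le 3/4$ if $x\in C$. Hence
$$a(x)K(x,A)\ge \tfrac14Q_x(A)\ \text{ for }A\subset C,\qquad a(x)\ge\tfrac14Q_x(C),\qquad a\le\tfrac34\ \text{ on }C. \tag{2}$$

Densities, the norms $\|\cdot\|_p$ and the words "almost everywhere" refer to a reference probability measure $m$. Usually $m=\mu$, but the freedom to choose $m$ will be useful. We write $fP$, $fQ$, $fK$ for the densities of the images of the measure $f\,dm$ under these kernels. The total variation norm is $\|\cdot\|$, and $q'=q/(q-1)$.

DEFINITION 1. The design *dominates $\mu$ with order $s$*, $0<s\le\infty$, if the function $x\mapsto 1/Q_x(A)$ belongs to $L^s$ whenever $\mu(A)>0$.

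By (2) this implies $1/a\in L^s$.

DEFINITION 2. The design is *of type $(p,q)$*, $1\le p\le q<\infty$, if $mQ\ll m$ and $\|fQ\|_q\le M\|f\|_p$ for some $M$ and all $f\in L^p$.

Type $(1,1)$ means nothing more than $mQ\ll m$.

## 3. The theorem on convergence in distribution

The theorem is preceded by two lemmas. The first combines classical devices: finitely additive invariant measures (cf. Neveu [17]) and the coupling of Ornstein [18].

LEMMA 1. *Let $mQ\ll m$. Suppose that for every $A\subset C$ with $\mu(A)>0$ there is $c_A>0$ such that, for all probability densities $f$,*
$$\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\int_A fP^j\,dm\ge c_A. \tag{3}$$
*Then there is an invariant probability density $\bar f$, and $\|fP^n-\bar f\|_1\to0$ for every probability density $f$.*

Proof. 1. *Existence.* For $\varphi\in L^\infty$ let $\lambda(\varphi)$ be the limit of $n^{-1}\sum_{j=1}^n\int\varphi\,d(mP^j)$ along a fixed free ultrafilter. Then $\lambda$ is a finitely additive probability and $\lambda(P\varphi)=\lambda(\varphi)$. By the Yosida–Hewitt theorem [20], $\lambda=\lambda_c+\lambda_p$, where $\lambda_c$ is the largest countably additive measure below $\lambda$, and $\lambda_p$ is carried by sets of arbitrarily small $m$-measure.

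By (3), $\mu\ll m$ on $C$. Hence $\lambda_p$ is carried by a set $D$ with $\mu(C\setminus D)>0$, and $\lambda_c(C\setminus D)=\lambda(C\setminus D)>0$. The measure $\lambda_cP$ is countably additive and lies below $\lambda$, so $\lambda_cP\le\lambda_c$. The total masses agree, so equality holds. Normalizing $\lambda_c\ll m$ gives $\bar f$.

2. *Recurrence.* Let $A\subset C$, $\mu(A)>0$, and let $\psi(x)$ be the probability that the process started at $x$ visits $A$ infinitely often. By (3) and Fatou's lemma, $\int f\psi\,dm\ge c_A$ for every density $f$. Thus $\psi\ge c_A$ almost everywhere.

Under an absolutely continuous initial distribution we therefore have $\psi(X_n)\ge c_A$ a.s. for all $n$. By Lévy's zero–one law, $\psi(X_n)$ tends to the indicator of the event of infinitely many visits. So this event has probability one.

3. *Harmonic functions.* Let $\varphi\in L^\infty$ satisfy $P\varphi=\varphi$, and start the process from $m$. The bounded martingale $\varphi(X_n)$ converges a.s. Let $v$ be a median of $\varphi$ under $\mu(\cdot\mid C)$. Both $C\cap\{\varphi\ge v\}$ and $C\cap\{\varphi\le v\}$ are visited infinitely often, so the limit is $v$. Hence $\varphi=v$ almost everywhere. By the Hahn–Banach theorem, the functions $g-gP$, $g\in L^1$, are dense in $\{h\in L^1:\int h\,dm=0\}$.

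4. *Aperiodicity.* By (2),
$$P(x,\cdot)=\tfrac141_C(x)\,\delta_x+\big(1-\tfrac141_C(x)\big)P'(x,\cdot)$$
for a Markov kernel $P'$. Thus $(X_n)$ arises from a $P'$-chain by repeating each term lying in $C$ an independent geometric number of times. For an initial density $f$ there are infinitely many such terms, by step 2.

Construct two copies $X,X'$ from the same $P'$-chain with independent numbers of repetitions. The difference of their accumulated delays is a symmetric irreducible random walk on the integers with finite variance, so it hits $1$ a.s. From then on use equal numbers of repetitions. Then $X'_{n+1}=X_n$ after an a.s. finite time, whence $\|fP^n-fP^{n+1}\|_1\to0$.

Since $P$ contracts $L^1$, steps 3 and 4 give $\|hP^n\|_1\to0$ whenever $\int h\,dm=0$. Take $h=f-\bar f$. ■

The operator $P$ does not improve integrability, because the process may stay where it is for a very long time. The next lemma overcomes this by a weight. For a measurable function $b$ with $a\le b\le1$ put
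$$P_b=(1-b)I+bK,\qquad E_b(f)=\int b^{q-1}|f|^q\,dm .$$
The chain $P_b$ makes the same jumps as $P=P_a$, with shorter waiting times.

LEMMA 2. *Let the design be of type $(p,q)$ with $p<q$, and let $1/a\in L^s$, where $1/s\le1/p-1/q$. There is $\beta>0$, independent of $b$, such that for $f\ge0$ in $L^1$ with $E_b(f)<\infty$,*
$$E_b(fP_b)\le E_b(f)-\tfrac12\|bf\|_q^q+\beta\|f\|_1^q. \tag{4}$$
*Consequently, if $f$ is also a probability density,*
$$\sum_{j<n}\|b\cdot fP_b^j\|_q^q\le 2E_b(f)+2\beta n. \tag{5}$$
*If $0<1/s<1/p-1/q$, then $\beta$ depends only on $p,q,s,M$ and an upper bound for $\|1/a\|_s$.*

Proof. Define $u\le s$ by $1/u=1/p-1/q$. For $0\le g\in L^q$ we have $gK\le(g/a)Q$. By Hölder's inequality, for every $\eta>0$,
$$\|gK\|_q\le M\|g/a\|_p\le M\|a^{-1}1_{\{a<\eta\}}\|_u\,\|g\|_q+M\eta^{-1}\|g\|_p .$$
Choose $\eta$ so that the coefficient of $\|g\|_q$ is at most $1/8$. If $u<s<\infty$, this choice has the stated dependence, because
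$$\int_{\{a<\eta\}}a^{-u}\,dm\le\eta^{s-u}\|1/a\|_s^s .$$

Since $1\le p<q$, interpolation and Young's inequality give $M\eta^{-1}\|g\|_p\le\frac18\|g\|_q+c\|g\|_1$. Thus $\|gK\|_q\le\frac14\|g\|_q+c\|g\|_1$, an inequality of the Doeblin–Fortet kind. With $\beta=(2c)^q$ it follows that
$$\|gK\|_q^q\le\tfrac12\|g\|_q^q+\beta\|g\|_1^q. \tag{6}$$

Now take $g=bf$. It lies in $L^q$, since $\|g\|_q^q\le E_b(f)$. We have $b\cdot fP_b=(1-b)g+b\cdot gK$, which is a pointwise convex combination. Therefore
$$E_b(fP_b)=\int\frac{\big((1-b)g+b\cdot gK\big)^q}{b}\,dm\le E_b(f)-\|g\|_q^q+\|gK\|_q^q .$$
Together with (6) this proves (4), and summation gives (5). ■

THEOREM 1. *Suppose that the design is of type $(p,q)$ and dominates $\mu$ with order $s$, where*
$$\frac1s\le\frac1p-\frac1q. \tag{7}$$
*Then for all $F$ and $G$ satisfying* (A1) *and* (A2) *there is an invariant distribution $\bar P\ll m$ such that $\|\nu P^n-\bar P\|\to0$ for every initial distribution $\nu\ll m$.*

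Proof. We verify (3). Let $A\subset C$ and $\mu(A)>0$. If $p=q$, then $s=\infty$, and by (2) the function $P(x,A)$ is essentially bounded away from zero. This gives (3).

Let $p<q$. As $L^q$ is dense in $L^1$, it suffices to treat densities $f\in L^q$ with a constant $c_A$ independent of $f$. Put $\tilde f_n=n^{-1}\sum_{j<n}fP^j$. By (5) with $b=a$ and convexity, $\|a\tilde f_n\|_q^q\le2\beta+1$ for large $n$.

Condition (7) implies $s\ge q'$, so $1/a\in L^{q'}$. The set $D=\{x:Q_x(A)<\eta\}$ has $m(D)\to0$ as $\eta\to0$. Hence there is $\eta>0$, independent of $f$, such that for large $n$
$$\int_D\tilde f_n\,dm\le(2\beta+1)^{1/q}\,\|1_D/a\|_{q'}\le\tfrac12 .$$
By (2), $\int\tilde f_n(x)P(x,A)\,m(dx)\ge\eta/8$, which gives (3). ■

Note that for $p<q$ dominance was used only through two consequences: $1/a\in L^s$, and $Q_x(A)>0$ almost everywhere whenever $\mu(A)>0$.

To recover Theorem 1 of [22], let the design uniformly dominate $\mu$. Given starting points $x,y$, put
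$$m=\sum_{k\ge0}2^{-k-2}(\delta_x+\delta_y)Q^k .$$
Then $mQ\ll m$, so Theorem 1 applies with $p=q=1$, $s=\infty$. Since $\delta_x,\delta_y\ll m$, the distributions $P^n(x,\cdot)$ and $P^n(y,\cdot)$ converge in total variation to the same limit.

## 4. Speed of convergence

**4.1. The upper bound.** To estimate the speed we need some uniformity with respect to the set $A$. The following is a version of the uniform positivity improving property (see Aida [1]).

DEFINITION 3. The design is *regular* if for every $\alpha\in(0,1)$
$$\omega(\alpha,\eta)=\sup_{\mu(A)\ge\alpha}m\{x:Q_x(A)<\eta\}\longrightarrow0\qquad(\eta\to0).$$

THEOREM 2. *Assume that* (i) *the design is regular and of type $(p,q)$;* (ii) *$s<\infty$ satisfies* (7); (iii) *$1/a\in L^s$, as is the case under dominance of order $s$. Put $\gamma=s(1-1/q)-1$. Then the conclusion of Theorem 1 holds, and the limit density $\bar f$ satisfies*
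$$\|fP^n-\bar f\|_1\le c\,\|f\|_q\;n^{-\gamma}(\log n)^{\gamma+1} \tag{8}$$
*for all $n\ge2$ and all probability densities $f\in L^q$. If the inequality* (7) *is strict, $c$ depends only on $p,q,s,M$ and on upper bounds for $\|1/a\|_s$ and for the function $\omega(\mu(C)/2,\cdot)$.*

Proof. Convergence follows from the note after Theorem 1. By (7), $\gamma\ge0$. For $\gamma=0$ the bound is trivial, so let $\gamma>0$.

Fix $\varepsilon\in(0,1]$ and put $b=\max(a,\varepsilon)$, $T=P_b$. We shall show that $T$ forgets its initial distribution in a time of order $1/\varepsilon$, and then compare $T$ with $P$. No constant below depends on $\varepsilon$.

1. *A weighted norm.* Put $\|h\|_*=(\varepsilon E_b(h))^{1/q}$. Since $b\ge\varepsilon$, we have $\|h\|_*\le\|bh\|_q$. By (4) and $|hT|\le|h|T$,
$$\|hT^j\|_*^q\le(1-\varepsilon/2)^j\|h\|_*^q+2\beta\|h\|_1^q. \tag{9}$$
With $L=\lceil2q/\varepsilon\rceil$ and $\beta_1=(2\beta)^{1/q}$ this gives
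$$\|hT^L\|_*\le\tfrac12\|h\|_*+\beta_1\|h\|_1. \tag{10}$$

2. *Overlap.* Put $\beta_2=(8^q+2)^{1/q}\beta_1$. We claim that there is $\kappa\in(0,1/8]$ such that
$$\|fT-gT\|_1\le2(1-\kappa) \tag{11}$$
for all probability densities $f,g$ with $\|bf\|_q,\|bg\|_q\le\beta_2$.

By regularity and $1/a\in L^{q'}$, we can choose $\eta\in(0,1]$ so that $\beta_2\|1_D/a\|_{q'}\le1/2$ whenever $m(D)\le\omega(\mu(C)/2,\eta)$. If (7) is strict, then $s>q'$ and
$$\|1_D/a\|_{q'}\le\|1/a\|_s\,m(D)^{1/q'-1/s},$$
so $\eta$ depends only on the quantities listed in the theorem.

Let $S=\{fT>gT\}$. One of the sets $C\cap S$, $C\setminus S$, call it $A$, has $\mu(A)\ge\mu(C)/2$. By Hölder's inequality, $f$ and $g$ give mass at most $1/2$ to $\{x:Q_x(A)<\eta\}$. By (2) and $b\ge a$, both $fT$ and $gT$ give mass at least $\kappa=\eta/8$ to $A$. Hence
$$\tfrac12\|fT-gT\|_1=1-\int_{\mathfrak X\setminus S}fT\,dm-\int_SgT\,dm\le1-\kappa .$$

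3. *Contraction.* We combine the two norms as in the proofs of Harris' theorem by Hairer and Mattingly [9] and Cañizo and Mischler [6]. Put
$$V(h)=\|h\|_1+\frac{\kappa}{2\beta_1}\|h\|_* .$$
Let $\int h\,dm=0$ and $\|h\|_*<\infty$. Normalize $\|h\|_1=2$, so that $h^+$ and $h^-$ are probability densities.

Suppose first that $\|h\|_*\le8\beta_1$. By (5) and $L\ge2/\varepsilon$,
$$\frac1L\sum_{j<L}\big(\|b\cdot h^+T^j\|_q^q+\|b\cdot h^-T^j\|_q^q\big)\le\|h\|_*^q+4\beta\le\beta_2^q .$$
So (11) applies at some time $j<L$, and $\|hT^L\|_1\le(1-\kappa)\|h\|_1$. With (10) we obtain $V(hT^L)\le(1-\kappa/2)V(h)$.

If $\|h\|_*>8\beta_1=4\beta_1\|h\|_1$, then (10) gives
$$\|hT^L\|_*\le\tfrac34\|h\|_*\le\tfrac78\|h\|_*-\tfrac12\beta_1\|h\|_1 ,$$
and so $V(hT^L)\le(1-\kappa/4)V(h)$.

Iterating, and using $L\le3q/\varepsilon$, we find for all $h$ with integral zero
$$\|hT^n\|_1\le c_1e^{-c_2\varepsilon n}\big(\|h\|_1+\|h\|_*\big). \tag{12}$$

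4. *Comparison with $P$.* Let $f\in L^q$ be a probability density and $f_j=fT^j$. Note that $\|f\|_q\ge1$ and $E_b(f)\le\|f\|_q^q$. We have $T-P=(b-a)(K-I)$, and $b-a$ vanishes outside $\{a<\varepsilon\}$. The inequalities of Hölder and Markov give
$$\|f_j(T-P)\|_1\le2\|bf_j\|_q\,m\{a<\varepsilon\}^{1/q'}\le2\|bf_j\|_q\big(\varepsilon\|1/a\|_s\big)^{\gamma+1}.$$
Since $fT^k-fP^k=\sum_{j<k}f_j(T-P)P^{k-1-j}$, it follows from (5) that
$$\|fT^k-fP^k\|_1\le c_3\|f\|_q\,k\,\varepsilon^{\gamma+1}.$$

Apply (12) to $h=f-fT^n$, for which $\|h\|_*\le2\|f\|_q+\beta_1$ by (9). We obtain
$$\|fP^n-fP^{2n}\|_1\le c_4\|f\|_q\big(e^{-c_2\varepsilon n}+n\varepsilon^{\gamma+1}\big).$$
With $c_4\ge2$ this holds trivially for $\varepsilon>1$ as well. Take $\varepsilon=\gamma\log n/(c_2n)$ and add the resulting bounds for $n,2n,4n,\dots$. This yields (8). ■

**4.2. Optimality of the exponents.** Invariance of a distribution $\bar P$ means that for every measurable $B$
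$$\int_Ba\,d\bar P=\int\bar P(dx)\int_Br(x,t)\,Q_x(dt). \tag{13}$$

LEMMA 3. *Let $\bar P$ be invariant, $\nu\le c\bar P$, $\nu(B)=0$, and $a\le\alpha$ on $B$. Then $\|\nu P^n-\bar P\|\ge\bar P(B)$ for $n\le1/(2c\alpha)$.*

Proof. We have $\nu P^j\le c\bar P$ for all $j$. By (13), at each step a candidate in $B$ is accepted with probability at most $c\alpha\bar P(B)$. Hence $\nu P^n(B)\le nc\alpha\bar P(B)\le\bar P(B)/2$. ■

In all the examples of this paper the errors are uniform on $[-1,1]$ and $F$ takes finitely many integer values. Then
$$r(x,t)=0\ \text{ if }F(t)\le F(x)-2,\qquad r(x,t)\ge\tfrac18\ \text{ otherwise}. \tag{14}$$

THEOREM 3. *Let $\mathfrak X=\{0,1,2,\dots\}$, $\mu\{k\}=m\{k\}=2^{-k-1}$, $F(0)=-2$ and $F(k)=0$ for $k\ge1$, with errors uniform on $[-1,1]$. For all $1\le p\le q<\infty$ and $0<s<\infty$ there is a regular design of type $(p,q)$, dominating $\mu$ with order $s$, such that:*

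(a) *if* (7) *fails, then $X_n\to\infty$ with positive probability from every starting point, so there is no limit distribution;*

(b) *if* (7) *holds, then $\|P^n(1,\cdot)-\bar P\|$ is not $O(n^{-\gamma'})$ for any $\gamma'>s(1-1/q)-1$.*

Proof. (a) Put $v=1/p-1/q$, choose $w\in(v,1/s)$, and let
$$Q_k=\tfrac122^{-wk}\,m+\tfrac122^{-vk}\,\delta_{k+1}+\big(1-\tfrac122^{-wk}-\tfrac122^{-vk}\big)\delta_0 .$$
The bound $1/Q_k(A)\le2^{wk+1}/\mu(A)$ gives regularity and, as $ws<1$, dominance of order $s$.

The first and third terms contribute to $fQ$ a function bounded by $3\|f\|_1$. The second contributes the value $2^{-vk}f(k)$ at $k+1$. Its $L^q$-norm is at most
$$\big\|(2^{-k/p}f(k))_k\big\|_{\ell^q}\le\big\|(2^{-k/p}f(k))_k\big\|_{\ell^p}\le2\|f\|_p .$$
So the design is of type $(p,q)$.

At $k\ge1$ the candidate $0$ is refused and every other candidate is accepted with probability $1/2$. On leaving $k$ the process therefore goes to $k+1$ with probability at least $(1+2^{-(w-v)k})^{-1}$. The product of these numbers is positive, and $P(0,\{1\})>0$.

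(b) Let $\pi$ be the distribution with $\pi\{k\}$ proportional to $k^{-2}2^{-k/q'}$, $k\ge1$. Its density lies in $L^q$. Put $\eta_k=\min(1/2,k^22^{-k/s})$ and
$$Q_0=Q_1=\tfrac12(m+\pi),\qquad Q_k=\eta_km+(1-\eta_k)\delta_0\quad(k\ge2).$$
This design is of type $(1,q)$, hence of type $(p,q)$. It is regular and dominates $\mu$ with order $s$, since $\sum_{k\ge2}2^{-k}\eta_k^{-s}<\infty$.

By (13), $\bar P\{1\}>0$, so $\delta_1\le c\bar P$ for some $c$. For $k\ge2$ we have $a(k)\le\eta_k$, and (13) gives $\bar P\{k\}\ge\bar P\{1\}\pi\{k\}/(4\eta_k)$. Apply Lemma 3 with $B=\{k\}$ and $n=\lfloor1/(2c\eta_k)\rfloor=2^{k/s+o(k)}$. The distance at time $n$ is at least
$$2^{-k/q'+k/s+o(k)}=n^{1-s/q'+o(1)}.\qquad ■$$

## 5. Autoregressive experimental designs

**5.1. Preliminary facts.** Let $\mu=m$ be the standard Gaussian measure on $R^d$, $1\le d\le\infty$, and let $Q$ be the design (1). Put $\tau=1-\rho^2$. The *binary analogue* of this design is defined on $\{-1,1\}^d$ with the uniform measure: each coordinate is reversed independently with probability $(1-\rho)/2$.

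Both kernels are symmetric with respect to $\mu$, and both satisfy two known inequalities. The first is due to Nelson [16] and Bonami [3]:
$$\|fQ\|_q\le\|f\|_p\qquad\text{if }q>1,\quad p-1=\rho^2(q-1). \tag{15}$$
The second is the reverse inequality of Borell [4] (see also [15]): for $f\ge0$, $\|fQ\|_v\ge\|f\|_u$ if $v<u<1$ and $1-u=\rho^2(1-v)$. Both extend from finite $d$ to $d=\infty$ by conditioning on finitely many coordinates and applying Fatou's lemma. Taking $f=1_A$ and $v=-s$, we get
$$\|1/Q_\cdot(A)\|_s\le\mu(A)^{-1/u},\qquad u=1-\rho^2(1+s),\qquad 0<s<s_*=\tau/\rho^2. \tag{16}$$
Thus the design dominates $\mu$ with every order $s<s_*$. It is regular, because $\omega(\alpha,\eta)\le(\eta\alpha^{-1/u})^s$.

For $\rho\le1/2$ let $\sigma\ge1/2$ be the larger root of $\sigma(1-\sigma)=\rho^2$, so that $\gamma_\rho=\sigma/(1-\sigma)$. Put
$$p_*=\frac{\tau}{1-\sigma},\qquad q_*=\frac{\tau}{(1-\sigma)^2}.$$
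Then $p_*-1=\sigma^2/(1-\sigma)$ and $q_*-1=\sigma/(1-\sigma)^2$. Consequently
$$p_*-1=\rho^2(q_*-1),\qquad\frac1{p_*}-\frac1{q_*}=\frac1{s_*},\qquad s_*\Big(1-\frac1{q_*}\Big)-1=\gamma_\rho. \tag{17}$$

**5.2. Convergence for $\rho\le1/2$.**

THEOREM 4. *Let $F$ and $G$ satisfy* (A1) *and* (A2), *and let the design be* (1).

(a) *If $\rho\le1/2$ and $d<\infty$, there is a distribution $\bar P$ such that*
$$\|\nu P^n-\bar P\|=O\big(n^{-\gamma_\rho}(\log n)^{\gamma_\rho+1}\big)$$
*whenever $\nu$ is a point mass or has a bounded density with respect to $\mu$.*

(b) *If $\rho<1/2$ and $d\le\infty$, the conclusion of Theorem 1 holds. For every $0<\gamma<\gamma_\rho$, every bounded probability density $f$ and all $n\ge1$,*
$$\|fP^n-\bar f\|_1\le c\,\|f\|_\infty\,n^{-\gamma},$$
*where $c$ depends only on $\rho$, $\gamma$ and a lower bound for $\mu(C)$. The same is true for the binary analogue.*

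Proof. (a) Inequality (16) does not reach the critical order $s_*$. We show that nevertheless $1/a\in L^{s_*}$.

Cover $R^d\setminus\{0\}$ by finitely many open cones $\Gamma$, not containing $0$, in each of which any two vectors make an angle of at most $\pi/3$. In each cone choose a compact set $A\subset\Gamma$ of positive measure on which $F\ge\operatorname{ess\,sup}_\Gamma F-\delta$. For almost all $x\in\Gamma$ and all $t\in A$ we have $r(x,t)\ge1/4$ and $\langle x,t\rangle\ge|x||t|/2$. Hence, for some $c>0$,
$$a(x)\ge\frac{1}{4(2\pi\tau)^{d/2}}\int_Ae^{-|t-\rho x|^2/(2\tau)}\,dt\ge c\exp\Big(c|x|-\frac{\rho^2|x|^2}{2\tau}\Big).$$
Therefore $a(x)^{-s_*}e^{-|x|^2/2}\le c^{-s_*}e^{-cs_*|x|}$, which is integrable.

By (15) and (17), Theorem 2 applies with $p_*,q_*,s_*$. This settles the case of bounded densities. For a starting point $x$ we have $a(x)>0$, the distribution $K(x,\cdot)$ has a bounded density, and
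$$P^n(x,\cdot)=(1-a(x))^n\delta_x+\sum_{j<n}a(x)(1-a(x))^j\,K(x,\cdot)P^{n-1-j}.$$
The weights decrease geometrically, so the same estimate follows.

(b) Let $p(q)=1+\rho^2(q-1)$. The derivative of $1/p(q)-1/q$ is $q^{-2}-\rho^2p(q)^{-2}$, which is negative for $q>(1+\rho)/\rho$. For $\rho<1/2$ we have $(1-\sigma)^2<\rho^2<\rho(1-\rho)$, and so $q_*>(1+\rho)/\rho$.

By (17) we can therefore choose $q$ slightly below $q_*$, and then $s$ slightly below $s_*$, so that
$$\frac1s<\frac1{p(q)}-\frac1q,\qquad s\Big(1-\frac1q\Big)-1>\gamma .$$
Apply the strict case of Theorem 2. Here $M=1$, and by (2) and (16) both $\|1/a\|_s$ and $\omega(\mu(C)/2,\cdot)$ are bounded in terms of $\rho$, $s$ and $\mu(C)$ alone. ■

For $d=\infty$ the Gaussian design is not irreducible with respect to any measure (see [10]). Part (b) gives convergence in total variation nonetheless.

**5.3. Exactness of the exponent.** In the following example the process reaches a distant trap through a geometric sequence of intermediate points. The function $F$ forbids it to step back along that sequence.

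THEOREM 5. *Let $d=1$, $\rho\le1/2$ and $\gamma>\gamma_\rho$, with the design* (1) *and errors uniform on $[-1,1]$. There is a bounded $F$ for which the estimate $\|\nu P^n-\bar P\|=O(n^{-\gamma})$ fails for some $\nu$ with bounded density, and also for some point mass $\nu$.*

Proof. As $\theta\uparrow\rho/\sigma\le1$,
$$\frac{(1-\rho\theta)^2-\rho^2}{1-\theta^2}\longrightarrow\sigma^2=\gamma_\rho\,\rho^2 .$$
For $\rho<1/2$ this follows by substitution. For $\rho=1/2$ the quotient equals $(3-\theta)/(4+4\theta)$. Hence we can fix $\theta\in(0,1)$ and an integer $L\ge1$ with
$$J:=\big((1-\rho\theta)^2-\rho^2\big)\sum_{i=0}^{L-1}\theta^{2i}+\tau\theta^{2L}<\gamma\rho^2 .$$

Put $F=i$ on $I_i=[i,i+1)$ for $0\le i\le2L$. Let $R$ run through the factorials $l!$, $l\ge l_0$. For each such $R$ and $0\le j\le L$ put
$$z_j=\theta^{L-j}R,\qquad B_j=[z_j,z_j+1),\qquad F=2j\ \text{ on }B_j .$$
Take $l_0$ so large that all these intervals are disjoint, and put $F=-2$ elsewhere.

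The limit $\bar P$ exists by Theorem 4. For $A\subset I_{2L}$, (13) gives $\bar P(A)\ge\frac12\int Q_x(A)\,\bar P(dx)$. So on $I_{2L}$ the measure $\bar P$ is at least a positive multiple of Lebesgue measure. By (13) and (14), the intervals $I_{2L-1},\dots,I_0$ then have positive $\bar P$-measure in turn.

By (14), a candidate accepted at $x\in B_j$ lies in one of the $I_i$, in an interval belonging to a smaller $R$, or in $[z_j,\infty)$. The sets of the first two kinds lie in $[0,o(R)]$. Since $1-\rho\ge\rho$, all three kinds are at distance at least $\rho z_j-o(R)$ from $\rho x$. Thus
$$a\le\alpha_j\ \text{ on }B_j,\qquad\text{where }\ \alpha_j=\exp\Big(-\frac{\rho^2z_j^2+o(R^2)}{2\tau}\Big).$$

Write $B_{-1}=I_0$ and $z_{-1}=0$. Retaining in (13) only the moves from $B_{j-1}$ to $B_j$, we obtain
$$\alpha_j\bar P(B_j)\ge\bar P(B_{j-1})\exp\Big(-\frac{(z_j-\rho z_{j-1})^2+o(R^2)}{2\tau}\Big),\qquad0\le j\le L .$$
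Since $\sum_{j=0}^L\big((z_j-\rho z_{j-1})^2-\rho^2z_j^2\big)=JR^2$, multiplication gives
$$\bar P(B_L)\ge\exp\Big(-\frac{(J+o(1))R^2}{2\tau}\Big).$$

Let $\nu$ be the uniform distribution on any subset of $I_{2L}$ of positive measure. Then $\nu\le c\bar P$. Lemma 3 with $B=B_L$ and $n=\lfloor1/(2c\alpha_L)\rfloor$ gives
$$\|\nu P^n-\bar P\|\ge n^{-J/\rho^2-o(1)}$$
along a sequence $n\to\infty$. As $J/\rho^2<\gamma$, the first assertion follows.

If $\sup_nn^\gamma\|P^n(x,\cdot)-\bar P\|$ were finite for all $x\in I_{2L}$, it would be bounded on a subset of positive measure. The uniform distribution on that subset would contradict what has just been proved. ■

**5.4. Divergence for $\rho>1/2$.** If the errors have the standard Gumbel distribution, $H$ is logistic. The process is then reversible with respect to the finite measure $e^F\mu$, whatever $\rho$ is.

For other errors a bounded $F$ can act as a ratchet: by (14) the process can make two unit steps downwards, but cannot undo one upward step of height two. We arrange such a ratchet along a spiral.

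THEOREM 6. *For every $\rho\in(1/2,1)$ there are $d<\infty$ and a function $F:R^d\to\{-2,0,1,2\}$ such that, with the design* (1) *and errors uniform on $[-1,1]$, $|X_n|\to\infty$ with positive probability from every starting point. In particular the distributions of $X_n$ do not converge, even weakly.*

Proof. 1. *The ratchet.* Let $\mathcal N$ be the set of non-negative integers congruent to $0$, $4$ or $7$ modulo $9$, and put $\varphi(k)=2,1,0$ in these three cases. Let $k'$ be the successor of $k$ in $\mathcal N$, so that $k'-k=4,3,2$ respectively.

Call $j\in\mathcal N\setminus\{k,k'\}$ a *rival* of $k$ if $\varphi(j)\ge\varphi(k)-1$. In the three cases the nearest possible rivals are $k-5$, $k-4$ and $k-3$. Hence every rival satisfies
$$|j-k|\ge k'-k+1. \tag{18}$$

2. *The spiral.* Choose an integer $N>5$ with $2\rho(1-5/N)\ge1$. For $|i|<N$ put
$$D_i(\lambda)=\lambda^{2i}-2\rho\lambda^i(1-|i|/N).$$
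The numbers $D_i(1)=1-2\rho+2\rho|i|/N$ increase by more than $1/N$ with each unit of $|i|$, and $D_5(1)\le0$. Fix $\lambda>1$ such that $|D_i(\lambda)-D_i(1)|\le1/(4N)$ for all $|i|<N$. Then fix $d\ge2N$ with $\lambda^{d-N}\ge8N$.

Index the standard basis $(e_i)$ of $R^d$ modulo $d$, and put
$$u_k=N^{-1/2}(e_{k+1}+\dots+e_{k+N}),\qquad z_k=R\lambda^ku_k ,$$
where $R$ will be large. Then
$$|z_j-\rho z_k|^2=|z_k|^2\big(\rho^2+D(k,j)\big),\qquad D(k,j)=\lambda^{2(j-k)}-2\rho\lambda^{j-k}\langle u_j,u_k\rangle .$$
For $|j-k|<N$ we have $D(k,j)=D_{j-k}(\lambda)$. In particular $D(k,k')\le-3/(4N)$. We claim that for every rival $j$ of $k$
$$D(k,j)\ge D(k,k')+\frac1{2N}. \tag{19}$$
There are three cases.

- If $|j-k|<N$, then (19) follows from (18) and the choice of $\lambda$.
- If $N\le|j-k|\le d-N$, then $u_j\perp u_k$, and so $D(k,j)>0$.
- If $|j-k|>d-N$, then $y=\lambda^{j-k}$ is at least $8N$ or at most $1/(8N)$, and so $D(k,j)\ge y^2-2y\ge-1/(4N)$.

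Put $\Delta_k=|z_{k'}-\rho z_k|$. Since $\Delta_k\le|z_k|$, (19) implies for every rival $j$
$$|z_j-\rho z_k|\ge\Big(\Delta_k^2+\frac{|z_k|^2}{2N}\Big)^{1/2}\ge\Delta_k+\frac{|z_k|}{6N}. \tag{20}$$

3. *Escape.* Let $B_k$, $k\in\mathcal N$, be the unit ball with centre $z_k$. For large $R$ these balls are disjoint. Put $F=\varphi(k)$ on $B_k$ and $F=-2$ elsewhere. By (14), the process can leave $B_k$ only for $B_{k'}$ or for the ball of a rival.

From any $x\in B_k$ it moves to $B_{k'}$ with probability at least
$$c_1\exp\big(-(\Delta_k+2)^2/(2\tau)\big).$$
By (20) and the Gaussian tail estimate, it moves to the union of the rival balls with probability at most
$$c_2|z_k|^d\exp\Big(-\frac1{2\tau}\Big(\Delta_k+\frac{|z_k|}{6N}-2\Big)^2\Big).$$
Here $c_1,c_2$ depend only on $d$ and $\rho$. If $R$ is large, the ratio of the second bound to the first is at most
$$\frac{c_2}{c_1}\,|z_k|^d\exp\Big(-\frac1{2\tau}\Big(\frac{|z_k|}{6N}-4\Big)^2\Big)\le\frac1{|z_k|}$$
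for all $k$. Consequently the process leaves $B_k$ a.s., and it leaves for a ball other than $B_{k'}$ with probability at most $1/|z_k|=R^{-1}\lambda^{-k}$.

For large $R$ the sum of these probabilities is at most $1/2$. Started anywhere in $B_0$, the process therefore runs through all the balls in order with probability at least $1/2$, and on this event $|X_n|\to\infty$. Finally, $P(x,B_0)\ge Q_x(B_0)/2>0$ for every $x$. ■
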